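# Sparse Spectrum Approximation of Gaussian Processes without Data Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang et al. (2020) showed that polylogarithmically many spectral samples approximate a Gaussian Gram matrix when the inputs form tight, well-separated clusters of prescribed sizes. We remove the conditions on the data. Arranging Gaussian spectral samples in layers, we obtain a relative spectral approximation from $\tilde O(s/\varepsilon^2)$ samples, where $s$ is the effective dimension and $\varepsilon$ the accuracy. The feature map does not depend on the data, and the number of samples does not depend on their dimension or diameter. This answers, for the Gaussian kernel in every dimension, the question of whether oblivious features can match data-dependent ones. At the cost of a factor polynomial in the number of length-scales, one draw serves all length-scales simultaneously. We also prove that a single layer cannot do this: every oblivious, nonnegatively weighted sum of cosines needs $n^{1-o(1)}$ frequencies on some $n$ inputs of polylogarithmic effective dimension.

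## 1 Introduction

Gaussian process (GP) regression [5] gives predictions, uncertainty estimates and a training objective in closed form, but evaluating them on $n$ inputs takes cubic time. Sparse spectrum GPs (SSGPs) [6, 7] reduce this cost by replacing the kernel with an average of random cosines. Their efficiency depends on how many frequencies must be sampled.

Hoang, Hoang, Pham and Woodruff [1] asked for a small sample that can be drawn before the kernel parameters are known and remains valid during training. Their main theorem achieves spectral-norm error $\lambda$ with $O(\lambda^{-2}\log^2 n\,\log(\log n/\delta))$ samples. It requires the inputs to come from a particular mixture of separated clusters, and its probability bound is proved for one parameter value at a time.

Other guarantees for data-oblivious features also carry restrictions. They cost a factor $n$ [2], are polynomial in the radius of the data [3], or are confined to low dimension [2, 4]. We give a scheme with none of these restrictions. Our contributions are:

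**1.** A layered spectral feature map whose sample complexity is linear in the effective dimension, up to logarithms, for arbitrary inputs. A second version holds simultaneously over all length-scales (Section 3.1).

**2.** Resulting bounds on the predictive distribution, the model evidence and the trained parameters (Section 3.2).

**3.** A lower bound showing that no oblivious choice of frequencies and nonnegative weights gives an ordinary SSGP a comparable guarantee (Section 3.3).

## 2 Related Work

We fix notation for GPs (Section 2.1) and then review what is known about their spectral approximations (Section 2.2).

### 2.1 Gaussian Processes (GPs)

Let $x_1,\dots,x_n\in\mathbb R^d$ and $\Theta=\operatorname{diag}(\theta_1^2,\dots,\theta_d^2)$. The Gaussian Gram matrix and the covariance of the noisy outputs $y$ are
$$K_{uv}=\exp\Big(-\tfrac12\|\Theta^{-1/2}(x_u-x_v)\|^2\Big),\qquad C=K+\sigma^2I .$$
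Training minimizes $\ell=\frac12\log\det C+\frac12y^\top C^{-1}y$. The *effective dimension* is
$$s(\Theta,\sigma)=\operatorname{tr}(C^{-1}K)\le\min(\operatorname{rank}K,\;n/\sigma^2).$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite (PSD) order. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Sparse Spectrum Gaussian Processes

For $\omega\sim N(0,I_d)$ we have $\mathbb E\,e^{\mathrm i\omega^\top z}=e^{-\|z\|^2/2}$. An SSGP replaces this expectation by a sample average. The standard goal, following Avron et al. [2], is a matrix $K'$ with $-\varepsilon C\preceq K'-K\preceq\varepsilon C$. A random projection can reduce the rank of such an approximation afterwards [4], so the meaningful costs are the number of samples and the time to evaluate the features. The table compares oblivious methods at effective dimension $s$.

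| Method | Inputs | Time per input |
|---|---|---|
| Random Fourier features [2, 6] | arbitrary | $\tilde O(nd/(\sigma^2\varepsilon^2))$ |
| Modified Fourier features [2] | bounded | exponential in $d$ |
| Tensor sketch [3] | radius $R\ge1$ | $\tilde O(R^{12}(s+d)/\varepsilon^2)$ |
| Fourier sparse leverage scores [4] | $d=1$ | $\tilde O(s^{3.5}/\varepsilon^4)$ |
| **Theorem 1** | **arbitrary** | $\tilde O(sd/\varepsilon^2)$ |

Among data-dependent methods, recursive Nyström sampling [8] takes time $\tilde O(s^2+sd)$ per input, and the sampler of [9] is polynomial in $R$. Erdélyi, Musco and Musco [4] identify the gap between oblivious and data-dependent methods as a central open question, raised in [2, 3], and close it for $d=1$. Shustin and Avron [10] obtain uniformity over bounded parameter sets using a quadrature grid of size exponential in $d$. Mahabadi, Silwal and Wagner [11] recently gave diameter-free guarantees for fast Fourier features, but for individual kernel entries.

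Several of our ingredients come from earlier work. Alternating randomized Hadamard transforms [12] with entrywise products follows the recursive tensor sketch of [3]. Alternating input-dependent phases with fixed unitaries also appears in data re-uploading circuits [13]. Geometrically decreasing regularizers are used algorithmically in [9, 14], whereas we use them only in the analysis. Our lower bound uses test functions concentrated at one frequency, as does the lower bound of [2] for the classical sampling distribution.

## 3 Provable Approximation of GPs with Layered Spectral Samples

We bound the sample complexity (Section 3.1), derive the consequences for prediction and training (Section 3.2), and prove lower bounds (Section 3.3).

### 3.1 Improved Sample Complexity for Arbitrary Data

We first define the scheme, then relate the effective dimension to the conditions of [1], and then state the results.

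#### 3.1.1 Layered Sampling Scheme and Spectral Loss

Fix a depth $T$ and a width $m$ that is a power of two. Let $H$ be the orthogonal Hadamard matrix with entries $\pm m^{-1/2}$. Independently draw $p=mT$ spectral samples $\omega_{tj}\sim N(0,I_d)$ and $T$ diagonal matrices $S_t$ of uniform random signs. For $z\in\mathbb R^d$, set $\phi_0(z)=e_1\in\mathbb C^m$ and
$$\phi_t(z)=\operatorname{diag}\Big(e^{\mathrm i\omega_{t1}^\top z/\sqrt T},\dots,e^{\mathrm i\omega_{tm}^\top z/\sqrt T}\Big)\,H\,S_t\,\phi_{t-1}(z).\tag{1}$$
With $z_u=\Theta^{-1/2}x_u$, the approximation is
$$K'_{uv}=\operatorname{Re}\sum_{j=1}^m\phi_T(z_u)_j\,\overline{\phi_T(z_v)_j}.\tag{2}$$

For $T=1$ this is the usual SSGP. For every $T$, it is a Gram matrix of $2m$ real features and has unit diagonal. One feature vector costs $O(p(d+\log m))$ operations, and GP inference then costs $O(nm^2)$.

**Definition 1 (Relative Spectral Closeness).** A matrix $K'$ is *$(\varepsilon,s)$-close* to $K$ at noise level $\sigma$ if
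$$-\varepsilon C\preceq K'-K\preceq\varepsilon C\qquad\text{and}\qquad\big|\operatorname{tr}\big(C^{-1}(K'-K)\big)\big|\le\varepsilon s.$$

The additive bound $\|K'-K\|\le\lambda$ of [1] implies the first condition with $\varepsilon=\lambda/\sigma^2$, and the prediction and evidence analysis in [1] proceeds through that consequence. The second condition controls the log-determinant.

#### 3.1.2 Effective Dimension in Place of Data Conditions

The proof in [1] uses its Conditions 1–3 through the following *clustered geometry* (Lemmas 2–4 there):

- There are $b=O(\log n)$ clusters, of sizes $n_i=2^{i/2}$.
- Within cluster $i$, $K_{uv}^4\ge1-2/n_i^2$.
- Across clusters, $K_{uv}\le\lambda/n$.

This geometry forces a small effective dimension. Project the kernel feature vectors onto the span of one representative per cluster. This writes $K$ as a matrix of rank at most $b$ plus a PSD matrix of trace at most $\sum_i 2/n_i\le5$. Hence
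$$s(\Theta,\sigma)\le b+5/\sigma^2 .$$

Our bounds depend on the data only through $n$ and $s(\Theta,\sigma)$, together with $d$ in the uniform version. At fixed parameters and constant noise, the sample count is therefore polylogarithmic under the clustered geometry. It is also polylogarithmic for many datasets with no clusters, such as arbitrary inputs in a bounded region of fixed dimension [2].

To cover all length-scales at once, one adjustment is needed. By Dirichlet's approximation theorem, every draw admits arbitrarily small length-scales at which all phases in (1) are close to multiples of $2\pi$. There $K'$ is nearly the all-ones matrix, while $K$ is nearly the identity if the inputs are distinct.

We avoid this by capping very large gaps. Sort the values of coordinate $l$, and call the differences between consecutive values its *gaps*. Given a cap $\Lambda$, define
$$z_{ul}(\Theta)=\sum_{\text{gaps }g\text{ below }x_{ul}}\min(g/\theta_l,\;\Lambda).\tag{3}$$
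Unless some gap exceeds $\Lambda$ length-scales, (3) is just a translation of $\Theta^{-1/2}x_u$.

#### 3.1.3 Main Results

Fix $n\ge2$, a budget $1\le s\le n$, a noise floor $\sigma_0>0$, and $\varepsilon,\delta\in(0,\frac12]$. Put
$$\Lambda=\frac{n(1+\sigma_0^{-2})}{\varepsilon\delta}.$$
Given an integer $L$, choose
$$T=\big\lceil L\log(1+n/\sigma_0^2)\big\rceil,\qquad m=\text{the least power of two}\ \ge\ 2^{17}sTL^2/\varepsilon^2.\tag{4}$$
Call $(\Theta,\sigma)$ *admissible* if $\sigma\ge\sigma_0$ and $s(\Theta,\sigma)\le s$. Below, $c$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $L=\lceil c\log\Lambda\rceil$. For any $n$ inputs in any dimension and any admissible $(\Theta,\sigma)$, the matrix (2) is $(\varepsilon,s)$-close to $K$ with probability at least $1-\delta$. The width and the number of spectral samples are*
$$m=O\big(s\,\varepsilon^{-2}\log^4\Lambda\big),\qquad p=O\big(s\,\varepsilon^{-2}\log^6\Lambda\big).$$

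For the uniform statement, divide the coordinates into $k$ groups, each sharing one length-scale. The isotropic kernel has $k=1$, and the parameter space of [1] has $k=d$.

**Theorem 2.** *Let $L=\lceil ck\log(d\Lambda)\rceil$, and evaluate (2) at the points (3). For any $n$ inputs, with probability at least $1-\delta$, the matrix $K'$ is $(\varepsilon,s)$-close to the Gram matrix $K$ of the original inputs simultaneously for all admissible $(\Theta,\sigma)$. The length-scales range over all of $(0,\infty)^k$, and*
$$p=O\big(s\,\varepsilon^{-2}k^4\log^6(d\Lambda)\big).$$

**Proof Sketch.** Complete proofs are in Appendices A and B.

The Gaussian Gram matrix is the entrywise product of $T$ copies of a wider Gaussian Gram matrix. Each layer replaces one factor by a random estimate, which defines a matrix martingale from $K$ to $K'$. Its increments are controlled by the leverage of a single sample.

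In an ordinary SSGP this leverage has mean at most $s$, but it can be of order $n/\sigma^2$. In (1), a sample supplies only a $1/T$ fraction of the variance of a frequency, and the other layers average the leverage over the rest. This averaging is the Ornstein–Uhlenbeck operator. Gaussian hypercontractivity then shows that the averaged leverage is $O(s)$ with high probability, whatever the dimension or diameter.

The other layers are themselves random, so we must also show that they average correctly. We do this by tracking all shorter products at once, each with a slightly larger regularizer. Theorem 2 follows by a covering argument, which is finite because the points (3) are bounded and monotone in each length-scale.

Theorems 1 and 2 use the relative loss. For the estimator and additive loss of [1], the dependence on $n$ can be removed entirely.

**Proposition 1.** *Fix $\Theta$ and any partition of the inputs. Let $V=\sum\|z_u-z_v\|^4$, summed over pairs in the same part. Let $K'$ be the ordinary $p$-sample SSGP estimate within parts and zero across parts. If $p\ge c\,(V/\lambda^2+\sqrt V/\lambda)\log(2/\delta)$, then with probability at least $1-\delta$,*
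$$\|K'-K\|_F^2\le\lambda^2/6+\sum_{u,v\text{ in different parts}}K_{uv}^2 .$$
*In particular, under the clustered geometry with $\lambda\le1$, $p=O(\lambda^{-2}\log(2/\delta))$ samples give $\|K'-K\|\le\lambda$.*

The proof is in Appendix C.

### 3.2 Approximation Loss for Prediction and Model Evidence

Primes denote quantities computed with $K'$ in place of $K$.

**Theorem 3.** *Let $\varepsilon\le\frac14$, let $(\Theta,\sigma)$ be admissible, and let $K'\succeq0$ be $(\varepsilon,s)$-close to $K$.*

*(a) Treat $x_n$ as a test input, and let $C_0$ be the block of $C$ for the other inputs. Let $a^\top y$ and $v$ be the predictive mean and variance of the noisy output at $x_n$. Then*
$$|v'-v|\le\varepsilon v,\qquad(a'-a)^\top C_0(a'-a)\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2v .$$

*(b) Treating all $n$ inputs as training inputs, $|\ell'-\ell|\le2\varepsilon s+\varepsilon\,y^\top C^{-1}y$ for every $y$.*

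*(c) Fix $\sigma$ and let $f(\Theta)=\ell(\Theta)-n\log\sigma+s$. On the event of Theorem 2, if $\hat\Theta$ minimizes $\ell'$ over a set $\mathcal A$ of admissible parameters, then*
$$f(\hat\Theta)\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\inf_{\mathcal A}f .$$

The proof is in Appendix C. The quadratic form in (a) is the mean squared difference between the two predictions when $y$ is drawn from the GP. The predictions thus differ by about an $\varepsilon$ fraction of the predictive standard deviation.

### 3.3 Limits on Feature Map Complexity

The linear dependence on $s$ cannot be improved. If $K'-K\succeq-\frac12C$, then $a^\top Ka\le\sigma^2\|a\|^2$ on the null space of $K'$. So the rank of $K'$ is at least the number of eigenvalues of $K$ above $\sigma^2$. For $s$ distant locations, each repeated more than $\sigma^2$ times, this number is $s$.

One might hope to avoid layers by sampling frequencies from a better distribution, as [4] does for $d=1$. This fails in high dimension.

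**Theorem 4.** *Fix $\alpha\in(0,1)$. Let $n$ be sufficiently large, $d\ge\log^2n$, $\Theta=I$ and $\sigma=1$. Let weights $w_j\ge0$ and frequencies $\omega_j\in\mathbb R^d$, for $j\le p$, have any joint distribution that does not depend on the inputs. Set*
$$K'_{uv}=\sum_{j=1}^pw_j\cos\big(\omega_j^\top(x_u-x_v)\big).$$
*Suppose that for every $n$ inputs with $s(I,1)\le2\log^3n$, we have $-\frac12C\preceq K'-K\preceq\frac12C$ with probability at least $1-1/n$. Then $p>n^\alpha$.*

The proof is in Appendix D. Theorem 1 meets the same requirement with $O(\log^9n)$ samples.

## 4 Conclusion

Layering the spectral samples makes their required number nearly linear in the effective dimension for every dataset, and it allows one draw to be reused throughout training. No oblivious single layer with nonnegative weights achieves this.

Our results are theoretical, and we have not optimized the constants, the logarithms or the factor $k^4$. The sketch of [3] remains faster when the radius is small and $d$ is large. We leave open whether time $\tilde O(s/\varepsilon^2+d)$ per input is possible for arbitrary data.

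## A Intermediate Results for Theorem 1

Write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. In this appendix, $\xi$ and $\omega$ are independent standard Gaussian vectors. We use three standard facts.

- **Hypercontractivity [15].** Let $U_\rho g(\omega)=\mathbb E_\xi\, g(\rho\omega+\sqrt{1-\rho^2}\,\xi)$. If $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$, then $\|U_\rho g\|_{L^b}\le\|g\|_{L^a}$.
- **Khintchine's inequality.** For a vector $\varsigma$ of independent uniform signs and a real vector $b$, $\|(b^\top\varsigma)^2\|_{L^q}\le2q\|b\|^2$ for $q\ge1$.
- **Matrix Freedman inequality [16].** Consider an $N\times N$ Hermitian martingale starting at zero. Suppose its differences have norm at most $\tau$ and its predictable quadratic variation is at most $vI$. Then its norm ever reaches $x$ with probability at most $2N\exp(-x^2/(2v+2\tau x/3))$.

We prove the following quantitative statement.

**Proposition 2.** *Let $K_{uv}=e^{-\|z_u-z_v\|^2/2}$ for arbitrary $z_1,\dots,z_n$. Let $s\ge\max(1,\operatorname{tr}(C^{-1}K))$ and $0<\varepsilon\le\frac12$. Suppose $L\ge1$, $T\ge L\log(1+n/\sigma^2)$ and $m\ge2^{12}sTL^2/\varepsilon^2$. Then (2) fails to be $(\varepsilon,s)$-close to $K$ with probability at most*
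$$\big(2(n+1)T+960\,sLT^2/\varepsilon\big)\,e^{-L}.$$

**Notation.** For $0\le r\le T$ define
$$(K_r)_{uv}=e^{-r\|z_u-z_v\|^2/(2T)},\qquad\gamma_r=\sigma^2e^{(T-r)/L},\qquad B_r=K_r+\gamma_rI .$$
Then $K_T=K$, $B_T=C$ and $n/\gamma_r\le e^{r/L}$.

Let $a(\omega)\in\mathbb C^n$ have entries $e^{\mathrm i\omega^\top z_u/\sqrt T}$, and let $D(\omega)=\operatorname{diag}a(\omega)$. For every matrix $Y$,
$$\mathbb E\big[D(\sqrt r\,\xi)\,Y\,D(\sqrt r\,\xi)^*\big]=Y\circ K_r .\tag{5}$$

To treat both parts of Definition 1 together, define the block-diagonal $(n+1)\times(n+1)$ matrix
$$\mathcal N_r(Y)=B_r^{-1/2}YB_r^{-1/2}\ \oplus\ \frac{\operatorname{tr}(B_r^{-1}Y)}{s}.$$
The map $\mathcal N_r$ is linear. If $Y\succeq0$, then $\mathcal N_r(Y)\succeq0$ and $\|\mathcal N_r(Y)\|\le\operatorname{tr}(B_r^{-1}Y)$.

**Lemma 1.** *For $0\le r\le T$, $\operatorname{tr}(B_r^{-1}K_r)\le s$. Consequently $\|\mathcal N_r(K_r)\|\le1$.*

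*Proof.* The function $F(Y)=n-\gamma_r\operatorname{tr}((Y+\gamma_rI)^{-1})$ is concave on PSD matrices and invariant under unitary conjugation. By (5), $K=K_r\circ K_{T-r}$ is an average of unitary conjugates of $K_r$. Hence $\operatorname{tr}(B_r^{-1}K_r)=F(K_r)\le F(K)$. Finally $F(K)\le s$, because $\gamma_r\ge\sigma^2$. ∎

The next lemma is the reason that the dimension and the diameter do not appear.

**Lemma 2.** *For $1\le r\le T$, let $Q_r(\omega)=\operatorname{tr}\big(B_r^{-1}D(\omega)K_{r-1}D(\omega)^*\big)$. Then $\|Q_r\|_{L^{L+1}}\le es$.*

*Proof.* Let $g(\xi)=a(\sqrt r\,\xi)^*B_r^{-1}a(\sqrt r\,\xi)$. Then $0\le g\le n/\gamma_r\le e^{r/L}$, and $\mathbb Eg=\operatorname{tr}(B_r^{-1}K_r)\le s$. Therefore
$$\mathbb E\,g^{1+L/r}\le(e^{r/L})^{L/r}\,\mathbb Eg\le es .$$
The matrix $D(\omega)K_{r-1}D(\omega)^*$ is the expectation over $\xi$ of $a(\omega+\sqrt{r-1}\,\xi)\,a(\omega+\sqrt{r-1}\,\xi)^*$. Thus $Q_r=U_\rho g$ with $\rho^2=1/r$. Hypercontractivity with exponents $1+L/r$ and $1+L$ gives
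$$\|Q_r\|_{L^{L+1}}\le\|g\|_{L^{1+L/r}}\le es,$$
where the last step uses $es\ge1$. ∎

We next transfer this bound from $K_{r-1}$ to its approximations.

**Lemma 3.** *Let $1\le r\le T$ and $M\succeq0$, with $\|\mathcal N_{r-1}(M)\|\le2$. Then for every $\omega$,*
$$\operatorname{tr}\big(B_r^{-1}D(\omega)MD(\omega)^*\big)\le8Q_r(\omega)+8es .$$

*Proof.* Let $P$ project onto the eigenvectors of $K_{r-1}$ with eigenvalue at least $\gamma_{r-1}$, and let $P^\perp=I-P$. Since $(P-P^\perp)M(P-P^\perp)\succeq0$,
$$M\preceq2PMP+2P^\perp MP^\perp .$$
The hypothesis gives $PMP\preceq2PB_{r-1}P\preceq4K_{r-1}$. So the first term contributes at most $8Q_r(\omega)$.

Since $P^\perp\preceq2\gamma_{r-1}B_{r-1}^{-1}$, the hypothesis also gives $\operatorname{tr}(P^\perp M)\le4\gamma_{r-1}s$. Using $B_r^{-1}\preceq I/\gamma_r$, the second term contributes at most $8s\gamma_{r-1}/\gamma_r\le8es$. ∎

**The martingales.** Let $F_t\in\mathbb C^{n\times m}$ have rows $\phi_t(z_u)^\top$, and let $G_t=F_tF_t^*$. For $0\le t\le r\le T$ put
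$$M_{t,r}=G_t\circ K_{r-t}\succeq0 .$$
Then $M_{0,r}=K_r$ and $M_{T,T}=G_T$.

Let $h_j^\top$ be row $j$ of $H$, and let $w_{tj}=F_{t-1}S_th_j$. Column $j$ of $F_t$ is $D(\omega_{tj})w_{tj}$. Hence, for $t\ge1$,
$$M_{t,r}=\sum_{j=1}^mX^r_{tj},\qquad X^r_{tj}=D(\omega_{tj})\big[(w_{tj}w_{tj}^*)\circ K_{r-t}\big]D(\omega_{tj})^*\succeq0 .$$

Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ layers and on $S_t$. Since $HS_t$ is orthogonal, $\sum_jw_{tj}w_{tj}^*=G_{t-1}$. So (5) gives
$$\sum_j\mathbb E_tX^r_{tj}=M_{t-1,r}.\tag{6}$$
Averaging over $S_t$ alone gives $\mathbb E_{S_t}w_{tj}w_{tj}^*=G_{t-1}/m$, and so
$$\mathbb E_{S_t}X^r_{tj}=\tfrac1m\,D(\omega_{tj})\,M_{t-1,r-1}\,D(\omega_{tj})^*.\tag{7}$$

Let $\mathcal E_t$ be the event that $\|\mathcal N_r(M_{t',r}-K_r)\|\le\varepsilon$ for all $t'\le t$ and all $t'\le r\le T$. It is determined by the first $t$ layers, and $\mathcal E_0$ always holds. By Lemma 1, on $\mathcal E_{t-1}$,
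$$\|\mathcal N_r(M_{t-1,r})\|\le2\qquad\text{for all }r\ge t-1.\tag{8}$$

Define the leverage $\nu^r_{tj}=\operatorname{tr}(B_r^{-1}X^r_{tj})$ and the threshold $\tau=240Ls/m$. The assumption on $m$ gives $\tau\le\varepsilon^2/(17TL)$.

**Lemma 4.** *Let $1\le t\le r\le T$. Condition on the first $t-1$ layers, and suppose $\mathcal E_{t-1}$ holds. Then $\mathbb E\big[\nu^r_{tj}\mathbf 1\{\nu^r_{tj}>\tau\}\big]\le\tau e^{-L}$.*

*Proof.* Write $\nu=\nu^r_{tj}$ and first fix $\omega_{tj}$. Then $\nu$ is a PSD quadratic form in the diagonal of $S_t$, so it is a sum of squares of real linear forms. The triangle inequality and Khintchine's inequality give
$$(\mathbb E_{S_t}\nu^L)^{1/L}\le2L\,\mathbb E_{S_t}\nu\le\frac{2L}{m}\big(8Q_r(\omega_{tj})+8es\big).$$
The second step uses (7), Lemma 3, and (8) at index $r-1$.

Now average over $\omega_{tj}$. By Lemma 2, $(\mathbb E\nu^L)^{1/L}\le32eLs/m\le\tau/e$. Hence
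$$\mathbb E[\nu\mathbf 1\{\nu>\tau\}]\le\tau\,\mathbb E(\nu/\tau)^L\le\tau e^{-L}.\qquad∎$$

*Proof of Proposition 2.* Let $I_t$ be the indicator of $\mathcal E_{t-1}$. Split $I_t\,\mathcal N_r(X^r_{tj})=Y^r_{tj}+Z^r_{tj}$, where $Y^r_{tj}$ is the part on $\{\nu^r_{tj}\le\tau\}$ and $Z^r_{tj}$ is the rest. By (6),
$$I_t\,\mathcal N_r(M_{t,r}-M_{t-1,r})=\sum_j\big(Y^r_{tj}-\mathbb E_tY^r_{tj}\big)+\sum_j\big(Z^r_{tj}-\mathbb E_tZ^r_{tj}\big).\tag{9}$$

*The bounded parts.* Fix $r$. Order the pairs $(t,j)$ with $t\le r$ lexicographically, and reveal $S_t$ just before $\omega_{t1}$. Given the earlier layers and $S_t$, the matrix $Y^r_{tj}$ depends only on $\omega_{tj}$. So the terms $Y^r_{tj}-\mathbb E_tY^r_{tj}$ are martingale differences. Their norms are at most $\tau$, because $0\preceq Y^r_{tj}\preceq\tau I$. By (6) and (8),
$$\sum_j\mathbb E_t\big(Y^r_{tj}-\mathbb E_tY^r_{tj}\big)^2\preceq\tau\sum_j\mathbb E_tY^r_{tj}\preceq\tau I_t\,\mathcal N_r(M_{t-1,r})\preceq2\tau I .$$
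The total predictable variation is therefore at most $2\tau TI$. By Freedman's inequality and a union bound over $r$, all $T$ martingales stay below $\varepsilon/2$ in norm, except with probability
$$2(n+1)T\,e^{-\varepsilon^2/(17\tau T)}\le2(n+1)T\,e^{-L}.$$

*The remainders.* Let $R=\sum_{r}\sum_{t\le r}\sum_j\big(\|Z^r_{tj}\|+\mathbb E_t\|Z^r_{tj}\|\big)$. Lemma 4 gives
$$\mathbb ER\le2T^2m\tau e^{-L}=480\,sLT^2e^{-L}.$$
By Markov's inequality, $R\le\varepsilon/2$ except with probability $960\,sLT^2e^{-L}/\varepsilon$.

*Induction.* Suppose neither exception occurs. If $\mathcal E_{t-1}$ holds, then $I_1=\dots=I_t=1$. Summing (9) over the first $t$ layers gives $\|\mathcal N_r(M_{t,r}-K_r)\|\le\varepsilon$ for every $r\ge t$, so $\mathcal E_t$ holds.

By induction, $\|\mathcal N_T(G_T-K)\|\le\varepsilon$. This says that $G_T$ satisfies both conditions of Definition 1. Since $K$ and $C$ are real, so does $\overline{G_T}$, and hence so does their average $K'$. ∎

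*Proof of Theorem 1.* The choice (4) satisfies the hypotheses of Proposition 2 for every $\sigma\ge\sigma_0$. This remains true with $(\varepsilon/4,2s)$ in place of $(\varepsilon,s)$, which Appendix B will use. Since $T\le L\Lambda$ and $s/\varepsilon\le\Lambda$, the failure probability in either case is at most
$$8000\,\Lambda^3L^3e^{-L}.\tag{10}$$
For $L=\lceil c\log\Lambda\rceil$ this is at most $1/\Lambda\le\delta$. The bounds on $m$ and $p$ follow from $T=O(L\log\Lambda)$. ∎

## B Intermediate Results for Theorem 2

Note that $\Lambda\ge8$, and that $n$, $\sigma_0^{-2}$ and $1/\varepsilon$ are all at most $\Lambda$. Set $\eta=\Lambda^{-14}$. Let $\widetilde K(\Theta)$ be the Gaussian Gram matrix, at unit length-scale, of the points (3).

**Lemma 5.** *For every $\Theta$, the entries of $\widetilde K(\Theta)$ and $K(\Theta)$ differ by at most $\eta/2$.*

*Proof.* If no capped gap lies between $x_u$ and $x_v$ in any coordinate, the two entries are equal. Otherwise the original and capped scaled distances are both at least $\Lambda$. Both entries then lie in $[0,e^{-\Lambda^2/2}]$, and $e^{-\Lambda^2/2}\le\eta/2$. ∎

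For PSD matrices $K,K'$ with unit diagonal and $\beta=\sigma^{-2}\in(0,\Lambda]$, put
$$A=\beta(I+\beta K)^{-1}=C^{-1},\qquad E=A^{1/2}(K'-K)A^{1/2}.$$
Definition 1 states that $\|E\|\le\varepsilon$ and $|\operatorname{tr}E|\le\varepsilon s$.

**Lemma 6.** *Suppose two such triples $(K,K',\beta)$ and $(\hat K,\hat K',\hat\beta)$ differ by at most $\eta$ in every entry. Then*
$$n\|E-\hat E\|\le\varepsilon/2\qquad\text{and}\qquad|\operatorname{tr}(AK)-\operatorname{tr}(\hat A\hat K)|\le1 .$$

*Proof.* We have $\|A\|\le\Lambda$ and $\|\partial A/\partial\beta\|=\|(I+\beta K)^{-2}\|\le1$. With the resolvent identity, this gives
$$\|A-\hat A\|\le\eta+\Lambda^2n\eta\le2\Lambda^3\eta .$$
Also $\|A^{1/2}-\hat A^{1/2}\|\le\|A-\hat A\|^{1/2}$ [17, Theorem X.1.1], and $\|K'-K\|\le n$. Therefore
$$\|E-\hat E\|\le2\sqrt{2\Lambda^3\eta}\;\Lambda^{3/2}+2\Lambda^2\eta\le5\Lambda^{-4},$$
which gives the first claim. The difference of traces is at most $n(\Lambda n\eta+2n\Lambda^3\eta)\le3\Lambda^5\eta\le1$. ∎

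*Proof of Theorem 2.* By Markov's inequality, $\sum_{t,j}\|\omega_{tj}\|^2\le2pd/\delta$ with probability at least $1-\delta/2$. Each factor in (1) is unitary, so on this event $\phi_T$ is Lipschitz with constant $W=\sqrt{2Tpd/\delta}$. Put $\zeta=\eta/(4W)$.

*A finite cover.* For each group $i$ of coordinates, let $\psi_i$ be the sum of $z_{ul}(\Theta)$ over all inputs $u$ and all coordinates $l$ in the group. Then $\psi_i\in[0,d\Lambda^3]$. Every summand of $\psi_i$ is a nonincreasing function of the same length-scale. Hence, for any $\Theta$ and $\hat\Theta$,
$$\sum_{u,l}|z_{ul}(\Theta)-z_{ul}(\hat\Theta)|=\sum_{i=1}^k|\psi_i(\Theta)-\psi_i(\hat\Theta)| .$$
Cut the ranges of $\psi_1,\dots,\psi_k$ and $\beta$ into intervals of length $\zeta/k$. This partitions the parameter space into at most
$$(1+kd\Lambda^3/\zeta)^{k+1}\le(Ld\Lambda)^{c_1k}$$
cells. Here $c_1$ is an absolute constant independent of $c$, since $k\le d$ and both $T$ and $p$ are bounded by fixed polynomials in $L\Lambda$. Within a cell, $\beta$ and every point $z_u$ vary by at most $\zeta$.

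*The representatives.* Before drawing the samples, choose one admissible pair $(\hat\Theta,\hat\sigma)$ from each cell that contains one. By Lemmas 5 and 6, $\widetilde K(\hat\Theta)$ has effective dimension at most $s+1\le2s$ at noise level $\hat\sigma$.

By (10), $K'(\hat\Theta)$ is $(\varepsilon/4,2s)$-close to $\widetilde K(\hat\Theta)$ for all representatives, except with probability
$$(Ld\Lambda)^{c_1k}\cdot8000\,\Lambda^3L^3e^{-L}.$$
Since $\log L\le\log(2c)+2\log(d\Lambda)$, this is at most $\delta/2$ when $c$ is large enough.

*All parameters.* Take any admissible $(\Theta,\sigma)$ and the representative of its cell. The entries of $K'(\Theta)$ and $K'(\hat\Theta)$ differ by at most $2W\zeta\le\eta$. The Gaussian kernel is 1-Lipschitz in each argument, so by Lemma 5 the entries of $K(\Theta)$ and $\widetilde K(\hat\Theta)$ differ by at most $\eta/2+2\zeta\le\eta$. Lemma 6 now gives
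$$\|E\|\le\varepsilon/4+\varepsilon/2\le\varepsilon,\qquad|\operatorname{tr}E|\le\varepsilon s/2+\varepsilon/2\le\varepsilon s .$$
The sample count is $p=O(sT^2L^2/\varepsilon^2)$, with $T=O(L\log\Lambda)$. ∎

## C Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $R(\omega)$ have entries $1-\cos(\omega^\top(z_u-z_v))$ within parts and zero elsewhere. Within parts, $K-K'$ is the average of $p$ independent copies of $R-\mathbb ER$.

We have $1-\cos x\le x^2/2$, and the $2q$-th moment of a standard Gaussian is at most $2^qq!$. For integers $q\ge2$, the triangle inequality in $L^{q/2}$ therefore gives $\mathbb E\|R\|_F^q\le q!\,V^{q/2}$. After centering,
$$\mathbb E\|R-\mathbb ER\|_F^q\le\tfrac12\,q!\,v\,M^{q-2},\qquad v=8V,\quad M=2\sqrt V .$$
Under this moment condition, Bernstein's inequality in Hilbert space [18] states that the average has norm at least $x$ with probability at most $2\exp(-px^2/(2v+2Mx))$. Taking $x=\lambda/\sqrt6$ proves the first claim.

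In the clustered geometry, the first cluster is a single point. Within cluster $i\ge2$, the bound $K_{uv}^4\ge1-2/n_i^2$ implies $\|z_u-z_v\|^2\le2/n_i^2$. Hence $V\le\sum_{i\ge2}4/n_i^2\le2$.

The number of within-cluster pairs is $\sum_in_i^2\ge(\sqrt2-1)^2n^2>n^2/6$. The cross-cluster entries thus contribute at most $5\lambda^2/6$, and $\|K'-K\|\le\|K'-K\|_F\le\lambda$. ∎

*Proof of Theorem 3.* (a) The variance $v$ is the minimum of $b^\top Cb$ over vectors with last coordinate 1, attained at $b=(-a,1)$. The same holds for $C'$ and $b'=(-a',1)$. This gives $|v'-v|\le\varepsilon v$.

The vectors $Cb$ and $C'b'$ vanish on the training coordinates, and $\Delta=b-b'$ is supported on those coordinates. Hence
$$(1-\varepsilon)\,\Delta^\top C\Delta\le\Delta^\top C'\Delta=\Delta^\top(C'-C)\,b\le\varepsilon\sqrt{\Delta^\top C\Delta}\,\sqrt v ,$$
which is the second claim.

(b) Let $e_i$ be the eigenvalues of $C^{-1/2}(K'-K)C^{-1/2}$. Then $|e_i|\le\varepsilon$ and $|\sum_i e_i|\le\varepsilon s$. Also
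$$\sum_i|e_i|\le\operatorname{tr}(C^{-1}K')+\operatorname{tr}(C^{-1}K)\le3s .$$
Using $|\log(1+e_i)-e_i|\le e_i^2$, we get $|\log\det C'-\log\det C|\le4\varepsilon s$. Inverting the spectral bounds gives $|y^\top(C'^{-1}-C^{-1})y|\le2\varepsilon\,y^\top C^{-1}y$. Adding these bounds and halving proves (b).

(c) Since $\log\det C\ge2n\log\sigma$, we have $f\ge s+\frac12y^\top C^{-1}y$. So (b) gives $|f'-f|\le2\varepsilon f$ throughout $\mathcal A$. For every $\Theta\in\mathcal A$,
$$(1-2\varepsilon)f(\hat\Theta)\le f'(\hat\Theta)\le f'(\Theta)\le(1+2\varepsilon)f(\Theta).\qquad∎$$

## D Intermediate Results for Theorem 4

Fix $\beta\in(\alpha,1)$. Let $h=\log n$, $q=\lceil h^3\rceil$ and $n_0=\lfloor n/(q+1)\rfloor=n^{1-o(1)}$. For $\kappa\in\{\beta,1\}$ and $\xi\sim N(0,1)$, define
$$y_\kappa=\sqrt{2\kappa h},\qquad g_\kappa(x)=\cos^{2q}\Big(\frac{\pi(x-y_\kappa)}{h}\Big),\qquad\Psi_\kappa(r)=\mathbb E\,g_\kappa(r\xi).$$

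**Lemma 7.** *For large $n$, $g_\kappa(x)\le n^{-9}$ whenever $|x|\le y_\kappa-1$. Moreover, $\Psi_\kappa(r)=n^{-\kappa/r^2+o(1)}$ uniformly over $r\ge\frac12$.*

*Proof.* If $|x|\le y_\kappa-1$, then $x$ is at distance at least 1 from $y_\kappa+h\mathbb Z$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, we get $g_\kappa(x)\le e^{-q\pi^2/h^2}\le n^{-9}$. Consequently
$$\Psi_\kappa(r)\le n^{-9}+2e^{-(y_\kappa-1)^2/(2r^2)}\le n^{-\kappa/r^2+o(1)} .$$

On the set $y_\kappa+[0,1/h]+h\mathbb Z$ we have $g_\kappa\ge1-q\pi^2/h^4\ge\frac12$. The density $\varphi_r$ of $r\xi$ decreases on $[0,\infty)$, so $\sum_{i\ge0}\varphi_r(x+ih)\ge h^{-1}\Pr(r\xi\ge x)$ for $x\ge0$. Hence
$$\Psi_\kappa(r)\ge\frac{\Pr(r\xi\ge y_\kappa+1)}{2h^2}\ge n^{-\kappa/r^2-o(1)} .\qquad∎$$

*Proof of Theorem 4.* Suppose $p\le n^\alpha$.

*The inputs.* Draw $v\sim N(0,I_d/d)$. Place the $n$ inputs at the locations $(2\pi l/h)\,v$ for $l=0,\dots,q$, with at least $n_0$ at each location. Then $s(I,1)\le q+1\le2h^3$.

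Call $v$ *good* if the spectral bound holds for these inputs and $\big|\|v\|-1\big|\le3/\sqrt h$. Since $d\ge h^2$, Gaussian concentration shows that the second condition fails with probability at most $1/n$. By averaging, we can fix the weights and frequencies so that $v$ is good with probability at least $1-2/n$. For a good $v$, any diagonal entry of the spectral bound gives $\sum_jw_j\le2$.

*Test vectors.* Let $a\in\mathbb C^n$ have the entry
$$n_0^{-1}2^{-q}\binom ql e^{-2\pi\mathrm i\,l\,y_\kappa/h}$$
on $n_0$ of the inputs at location $l$, for each $l$, and zero elsewhere. Then $\|a\|^2\le1/n_0$. By the binomial theorem, $|\sum_ua_ue^{\mathrm i\omega^\top x_u}|^2=g_\kappa(\omega^\top v)$. The quadratic forms of $K$ and $K'$ at $a$ are therefore $\Psi_\kappa(\|v\|)$ and
$$\Sigma_\kappa(v)=\sum_j\frac{w_j}2\Big(g_\kappa(\omega_j^\top v)+g_\kappa(-\omega_j^\top v)\Big)\in[0,2].$$
For good $v$, the spectral bound gives $|\Sigma_\kappa(v)-\Psi_\kappa(\|v\|)|\le\frac12\big(\Psi_\kappa(\|v\|)+1/n_0\big)$. By Lemma 7,
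$$\Sigma_1(v)\le n^{-1+o(1)},\qquad\Sigma_\beta(v)\ge n^{-\beta-o(1)}.\tag{11}$$

Let $r_j=\|\omega_j\|/\sqrt d$, so that $\omega_j^\top v\sim N(0,r_j^2)$. Fix $r_*$ with $1<r_*^2<\beta/\alpha$, and let $J=\{j:r_j\ge r_*\}$.

*Frequencies in $J$.* The first bound in (11) gives $\mathbb E_v\Sigma_1(v)\le n^{-1+o(1)}+4/n$. Since $\mathbb E_v\Sigma_1(v)=\sum_jw_j\Psi_1(r_j)$, Lemma 7 yields
$$\sum_{j\in J}w_j\,n^{-1/r_j^2}\le n^{-1+o(1)} .$$
The expected contribution of $J$ to $\Sigma_\beta(v)$ is therefore
$$\sum_{j\in J}w_j\Psi_\beta(r_j)\le n^{-1+(1-\beta)/r_*^2+o(1)}=n^{-\beta-\Delta+o(1)},\qquad\Delta=(1-\beta)(1-r_*^{-2})>0 .$$
With probability at least $\frac34$, the contribution is at most four times this bound.

*The other frequencies.* By a union bound, the probability that $|\omega_j^\top v|>y_\beta-1$ for some $j\notin J$ is at most $n^{\alpha-\beta/r_*^2+o(1)}=o(1)$. When this does not happen, Lemma 7 shows that these frequencies contribute at most $2n^{-9}$ to $\Sigma_\beta(v)$.

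For large $n$, some good $v$ satisfies both bounds. For this $v$ we have $\Sigma_\beta(v)\le n^{-\beta-\Delta+o(1)}$, which contradicts (11). ∎
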